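\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cv}{\operatorname{cv}_{1-\alpha}}
\newcommand{\wk}[1]{\|#1\|_{2,\infty}}

\begin{document}
\title{Safe and Shortest Linear Inference for Nonparametric Smoothing\\ via Singular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skewed errors can make a bias-aware confidence interval undercover. Yuan, Klaassen and Dette address this by changing the critical value. We ask what can be gained by changing the kernel, when the errors are i.i.d.\ and only a bound on their variance is known. No bounded kernel makes the usual $95\%$ interval uniformly valid, even if it cancels the third cumulant. However, for each $\alpha<1/2$ there is a square-integrable kernel of size $|u|^{-a}$ for which Gaussian errors are asymptotically the worst case. With an asymptotically exact bound on the standard error, its folded-normal interval has coverage at least $1-\alpha$ at every sample size and for every such error law, and it shrinks at the minimax rate. We then determine the shortest safe interval with a linear center as $\alpha\to0$. Its radius is governed by the weak-$\ell^2$ norm of the weights. In the interior local-linear problem the optimal kernel tends to $\frac14|u|^{-1/2}$ on $[-1,1]$, and the Epanechnikov kernel has efficiency $39\%$. For a population mean, equal weights need four times as many observations as the best deterministic weights. An explicit inequality shows that equal weights are already beaten at the $95\%$ level.
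\end{abstract}

\section{Introduction}

A fixed-length confidence interval (FLCI) for a regression function at a point is centered at a linear smoother $\sum_iw_iY_i$. If the smoother has standard deviation $\tau$ and worst-case bias $B$, the radius is $\tau\cv(B/\tau)$, where $\cv(t)$ is the $(1-\alpha)$-quantile of $|\mathcal N(t,1)|$ \cite{D94,AK18,AK20}. Yuan, Klaassen and Dette \cite[Proposition 5]{YKD} show that this interval undercovers by an amount proportional to
\begin{equation}\label{skew}
\frac{|\sum_iw_i^3|}{(\sum_iw_i^2)^{3/2}}\;|\mathrm{skew}(\varepsilon_1)| .
\end{equation}
They illustrate the effect with errors built from rare Bernoulli events. Their remedy, the empirical Bernstein confidence interval (EBCI), keeps a conventional smoother and enlarges the radius. Its guarantee has a remainder that depends on a moment of order above four.

The first factor in \eqref{skew} is chosen by the statistician. This raises the question of whether the \emph{kernel} can provide the protection, and whether it can do so when the skewness is arbitrarily large.

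\paragraph{Our objectives}
Let $\mathcal P$ be the set of all laws with mean zero and variance at most one. For i.i.d.\ errors with an unknown law in $\mathcal P$, we study two questions.
\begin{enumerate}[label=\textbf{Q\arabic*}]
\item \textbf{Safety.} Is there a rate-optimal kernel for which folded-normal calibration is valid uniformly over $\mathcal P$?
\item \textbf{Length.} Which linear center gives the shortest interval that is valid over $\mathcal P$, and how short is it?
\end{enumerate}
Chebyshev's inequality gives a valid radius $B+\tau/\sqrt\alpha$ for every kernel, and for the sample mean it is essentially sharp \cite{C12}. One might therefore expect that the answer to Q1 is no, and that Q2 is settled by the usual bias--variance calculation. Both expectations turn out to be wrong.

\paragraph{Our contributions}
\begin{enumerate}[label=\textbf{C\arabic*}]
\item Bounded kernels fail Q1, whatever the value of $\sum_iw_i^3$ (Proposition~\ref{p:bounded}). We prove a finite-sample Gaussian comparison inequality that needs only second moments (Theorem~\ref{t:gauss}). It gives a positive answer to Q1 for singular kernels, for every order of smoothness and at interior and boundary points (Theorem~\ref{t:reg}).
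\item For nonnegative weights, the smallest safe allowance for noise is asymptotic to
\[
\max\big\{\wk w/\sqrt\alpha,\ z_{1-\alpha}\|w\|_2\big\}\qquad(\alpha\to0),
\]
uniformly in the weights and the sample size (Theorem~\ref{t:quant}). Here $\wk\cdot$ is the weak-$\ell^2$ norm.
\item We solve Q2, with the exact constant as $\alpha\to0$, for the interior local-linear problem (Theorem~\ref{t:opt}) and for a mean (Corollary~\ref{c:mean}). The optimum is attained by the intervals of C1. Once the kernel is chosen well, no other critical value is needed.
\end{enumerate}

\paragraph{Literature Review}
Optimal linear smoothers under a Taylor envelope go back to Sacks and Ylvisaker \cite{SY78}. Their use for inference was developed by Donoho \cite{D94} and Armstrong and Koles\'ar \cite{AK18,AK20}. Calonico, Cattaneo and Farrell \cite{CCF} optimize the coverage error of Wald intervals with bounded kernels and more than eight moments. In this literature the first-order cost of noise is the $\ell^2$ norm of the weights. Belkin, Rakhlin and Tsybakov \cite{BRT} showed that kernels $|u|^{-a}$ with $a<1/2$ retain minimax rates although they interpolate the data. In our problem the singularity is necessary.

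The closest probabilistic result is due to Klartag and Sodin \cite{KS}. They showed that suitable weights improve the Berry--Esseen rate to $1/n$, with a constant proportional to the fourth moment. The use of a counting function of the weights to handle all i.i.d.\ laws at once comes from Jamison, Orey and Pruitt \cite{JOP}. The splitting of a tail into a Gaussian part and one large summand comes from Fuk and Nagaev \cite{FN}, and we implement it with the inequality of Bikelis \cite{B66}. These tools are classical. The new step is to make every error term a small multiple of the variance removed by truncation, so that no remainder is left.

Huber \cite{H19} and Ramdas and Manole \cite{RM} improve Chebyshev's inequality by external randomization. The interval in \cite{RM} has two thirds of Chebyshev's length on average. For i.i.d.\ data and small $\alpha$ we obtain one half with deterministic weights, and show that no other deterministic weights do better.

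Nonlinear centers attain radii of order $\sqrt{\log(1/\alpha)/n}$ for a mean under finite variance \cite{C12,LV,vPZ}, so they are shorter than all linear ones at small $\alpha$. Our subject is the linear class, to which the centers of FLCIs, EBCIs and robust bias-corrected intervals belong once the bandwidth is fixed.

\section{From Cubic Cancellation to Singular Weights}\label{s:weights}

Throughout, $Z$ is standard normal, with density $\phi$, upper tail $\bar\Phi$ and quantiles $z_p$. For $w\in\mathbb R^n$, let $w^+$ be its positive part and let $w_1^*\ge\dots\ge w_n^*$ be the ordered absolute values. Put
\[
\wk w=\max_k\sqrt k\,w_k^*=\sup_{x>0}\,x\,\big(\#\{i:|w_i|>x\}\big)^{1/2}\le\|w\|_2 .
\]
Write $U_w=\sum_iw_i\varepsilon_i$, where the $\varepsilon_i$ are i.i.d.\ with law $P$. The \emph{safe radius} of $w$ under the bias bound $B$ is
\[
R_\alpha(w,B)=\inf\big\{R\ge0:\ \P(|U_w+b|>R)\le\alpha\ \text{ for all }P\in\mathcal P,\ |b|\le B\big\}.
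\]

\subsection{Bounded Kernels Are Not Safe}

Formula \eqref{skew} suggests imposing $\sum_iw_i^3=0$. This costs little. If $N$ weights sum to one, write $w_i=1/N+d_i$. The constraint reads $N^{-2}+3\|d\|_2^2/N+\sum_id_i^3=0$. It forces $\|d\|_2^3\ge N^{-2}$, and hence
\[
N\|w\|_2^2\ge1+N^{-1/3}.
\]
Weights proportional to $(1,\dots,1,-(N-1)^{1/3})$ attain this bound up to $O(N^{-2/3})$. But they satisfy $\wk{w^+}\ge N^{-1/2}$, so by Theorem~\ref{t:quant} below they need essentially Chebyshev's radius when $\alpha$ is small. Cancellation by a bounded kernel also fails, at conventional levels.

\begin{proposition}[Bounded kernels]\label{p:bounded}
Fix $\alpha\in(0,1/2)$, $t\ge0$ and $C\ge1$, and let $x_\pm=\cv(t)\pm t$. Suppose that
\[
Q:=(x_+^3-3x_+)\phi(x_+)+(x_-^3-3x_-)\phi(x_-)>0 .
\]
There is $\delta>0$ such that, for every $N$ and every $w\in\mathbb R^N$ with $\|w\|_2=1$ and $\max_i|w_i|\le C/\sqrt N$,
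\[
\sup_{P\in\mathcal P}\P\big(|U_w+t|>\cv(t)\big)\ge\alpha+\delta .
\]
\end{proposition}

The condition $Q>0$ holds for all $t$ when $\alpha\le0.04$, because then $x_->\sqrt3$. At $\alpha=0.05$ it holds for the standard choices $t=0$ and $t=1/2$, whose critical values are $1.96$ and $2.18$.

\subsection{Weights for Which Gaussian Errors Are the Worst Case}

An error law harms coverage by placing its variance in summands about as large as the radius. Much smaller summands behave like Gaussian noise. Much larger ones use up variance while almost never occurring. Since all observations share one law, weights spread over many scales force that law to waste most of the variance it spends on large summands. The next theorem makes this precise.

\begin{theorem}[Gaussian comparison]\label{t:gauss}
There is a continuous function $\alpha\mapsto\gamma_\alpha\in(0,1/2]$ on $(0,1/2)$, with
\begin{equation}\label{gam}
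\gamma_\alpha\sim4\alpha\log(1/\alpha)\qquad(\alpha\to0),
\end{equation}
such that the following holds for $0<\gamma\le\gamma_\alpha$ and $\tau>0$. Let $\xi_1,\dots,\xi_n$ be independent and centered. Suppose that a nondecreasing function $H$ satisfies
\begin{equation}\label{env}
\sum_i\P(|\xi_i|>x)\le\frac{H(x)}{x^{2+\gamma}}\quad(x>0),\qquad
2\int_0^\infty\frac{H(x)}{x^{1+\gamma}}\,dx\le\tau^2 .
\end{equation}
Then, whenever $|b|\le B$,
\[
\P\Big(\Big|\sum_i\xi_i+b\Big|>\tau\cv(B/\tau)\Big)\le\alpha .
\]
\end{theorem}

If both inequalities in \eqref{env} are equalities, $\tau^2$ is exactly the variance of the sum.

\begin{corollary}[Power weights]\label{c:power}
Let $0<\gamma\le\gamma_\alpha$ and $a=1/(2+\gamma)$. If $w\in\mathbb R^N$ satisfies $|w_k|\le ck^{-a}$ for all $k$, then
\[
R_\alpha(w,B)\le\tau\cv(B/\tau),\qquad\text{where }\ \tau^2=\frac{c^2N^{1-2a}}{1-2a}.
\]
\end{corollary}

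When $|w_k|=ck^{-a}$ we have $\tau/\|w\|_2\to1$ as $N\to\infty$. The radius that Gaussian errors require is then asymptotically sufficient for all of $\mathcal P$.

The constant $4$ in \eqref{gam} cannot be increased. For $N=1$ and $B=0$, the extremal laws in Chebyshev's inequality show that the corollary requires $z_{1-\alpha/2}^2(1+2/\gamma)\ge1/\alpha$.

\subsection{The Safe Radius of Arbitrary Weights}

\begin{theorem}[Weak-$\ell^2$ calibration]\label{t:quant}
For every $\delta\in(0,1)$ there is $\alpha_0>0$ such that, for all $\alpha<\alpha_0$, $n\ge1$, $w\in\mathbb R^n$ and $B\ge0$,
\begin{align*}
R_\alpha(w,B)&\ge B+(1-\delta)\max\big\{\wk{w^+}/\sqrt\alpha,\ z_{1-\alpha}\|w\|_2\big\},\\
R_\alpha(w,B)&\le B+(1+\delta)\max\big\{\wk{w}/\sqrt\alpha,\ z_{1-\alpha}\|w\|_2\big\}.
\end{align*}
The lower bound remains true if coverage is required only for Gaussian and two-point laws, and only at one of the biases $b=\pm B$.
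\end{theorem}

The bounds match for nonnegative weights. Thus rare Bernoulli errors, of the kind simulated in \cite{YKD}, are together with the Gaussian law asymptotically least favorable.

For one fixed error law, the classical sufficient condition for normal calibration is $\max_i|w_i|/\|w\|_2\to0$. Its counterpart for all laws at once is as follows.

\begin{corollary}[All levels at once]\label{c:all}
For a sequence of nonzero, nonnegative weight vectors,
\[
\limsup\ \sup_{P\in\mathcal P}\P\big(|U_w|>z_{1-\alpha/2}\|w\|_2\big)\le\alpha\quad\text{for every }\alpha\in(0,1/2)
\]
if and only if $\wk w/\|w\|_2\to0$.
\end{corollary}

Any $N$ weights with sum one satisfy
\begin{equation}\label{sumone}
1\le\wk{w^+}\sum_{k\le N}k^{-1/2}\le2\sqrt N\,\wk{w^+}.
\end{equation}
Hence nonnegative weights with variance $O(1/N)$ cannot be safe at all levels. This is why the exponent $a$ depends on $\alpha$.

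\section{Singular Kernels for Nonparametric Regression}\label{s:reg}

We observe $Y_i=m(X_i)+V^{1/2}(X_i)\varepsilon_i$ for $i=1,\dots,n$. The target is $m(0)$.

\begin{assumption}\label{a1}
The $X_i$ are i.i.d.\ on $\mathcal X=[-1,1]$ (interior case) or $\mathcal X=[0,1]$ (boundary case). Their density is continuous at $0$, with value $f_0>0$. The $\varepsilon_i$ are i.i.d.\ with law in $\mathcal P$ and independent of the design. Moreover $V\le\sigma^2$ for a known $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a2}
For a known integer $S\ge0$ and known $s,M>0$, there are $\beta_1,\dots,\beta_S$ with
\[
\Big|m(x)-m(0)-\sum_{j=1}^S\beta_jx^j\Big|\le M|x|^s\qquad(x\in\mathcal X).
\]
\end{assumption}

The usual local-linear problem has $S=1$ and $s=2$. We call an interval \emph{safe} if its coverage, conditional on the design, is at least $1-\alpha$ for every $(m,V,P)$ allowed by these assumptions.

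\subsection{Fixed Level and Minimax Rate}

Fix $\gamma\in(0,\gamma_\alpha]$, $a=1/(2+\gamma)$ and an integer $N$ with $S<N\le n$. Relabel the data so that $|X_{(1)}|<|X_{(2)}|<\cdots$. The interval is built in two steps.
\begin{enumerate}[label=(\arabic*)]
\item Let $v$ be a vertex solution of the linear program
\begin{equation}\label{lp}
D_N=\max\Big\{\sum_{k\le N}v_k:\ |v_k|\le k^{-a},\quad\sum_{k\le N}v_kX_{(k)}^j=0\ \ (1\le j\le S)\Big\}.
\end{equation}
Put $w=v/D_N$ and $\hat m=\sum_{k\le N}w_kY_{(k)}$.
\item Report $[\hat m\pm R_N]$, where
\begin{equation}\label{ci}
R_N=\tau_N\cv(B_N/\tau_N),\qquad B_N=M\sum_{k\le N}|w_k||X_{(k)}|^s,\qquad
\tau_N=\frac{\sigma N^{1/2-a}}{D_N\sqrt{1-2a}}.
\end{equation}
\end{enumerate}
All but at most $S$ of the $v_k$ equal $\pm k^{-a}$. The estimator is therefore a nearest-neighbor version of a kernel of size $|u|^{-a}$, with signs chosen to reproduce polynomials.

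\begin{theorem}[Safe folded-normal intervals]\label{t:reg}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $\alpha\in(0,1/2)$.
\begin{enumerate}[label=(\roman*)]
\item The interval \eqref{ci} is safe for all $n\ge N>S$ and almost every design.
\item If $Nn^{-2s/(2s+1)}$ has a finite positive limit, then $n^{s/(2s+1)}R_N$ converges in probability to a finite positive constant, and $\tau_N/(\sigma\|w\|_2)\to1$.
\item If in addition $\gamma<\gamma_\alpha$, then the ordinary FLCI, which uses $\sigma\|w\|_2$ in place of $\tau_N$, has coverage at least $1-\alpha-o(1)$ uniformly in $(m,V,P)$.
\end{enumerate}
\end{theorem}

Part (iii) answers Q1, in contrast with Proposition~\ref{p:bounded}. Part (i) shows that an asymptotically negligible change in the standard error removes the undercoverage altogether.

\subsection{The Shortest Linear Interval}

A \emph{linear interval} has the form $[w_0+\sum_iw_iY_i\pm R]$, where $w_0$, $w$ and $R$ are arbitrary functions of the design. The weights may have either sign. Define
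\begin{equation}\label{hrho}
h_\alpha=\Big(\frac{(2s+1)^2\sigma^2}{32s^2M^2\alpha nf_0}\Big)^{1/(2s+1)},\qquad\rho_{n,\alpha}=Mh_\alpha^s .
\end{equation}

\begin{theorem}[Optimal kernel and constant]\label{t:opt}
Consider the interior case with $S\le1$. For every $\delta>0$ there is $\alpha_0>0$ such that, for each fixed $\alpha<\alpha_0$, the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Every safe linear interval has radius at least $(1-\delta)\rho_{n,\alpha}$.
\item The interval \eqref{ci} with $\gamma=\gamma_\alpha$ and $N=\lceil2nf_0h_\alpha\rceil$ has radius at most $(1+\delta)\rho_{n,\alpha}$.
\end{enumerate}
\end{theorem}

The kernel in (ii) is $\frac{1-a}2|u|^{-a}$ on $[-1,1]$. As $\alpha\to0$ it tends to $\frac14|u|^{-1/2}$, whatever the value of $s$.

\section{Kernel Choice and Calibration}\label{s:disc}

\subsection{Efficiency of Conventional Kernels}

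For a symmetric probability kernel $K$, put
\[
v_K=\sup_{x>0}x^2\,\mathrm{Leb}\{K>x\},\qquad b_K=\int|u|^sK(u)\,du .
\]
By Theorem~\ref{t:quant}, each bounded kernel in Table~\ref{tab} has safe radius asymptotic to $Mb_Kh^s+\sigma\sqrt{v_K/(\alpha nf_0h)}$ at bandwidth $h$. The minimum over $h$ depends on $K$ and $n$ only through $v_Kb_K^{1/s}/n$. Efficiency, measured as a ratio of sample sizes, is thus inversely proportional to $v_Kb_K^{1/s}$. Under Gaussian errors the same holds with $\int K^2$ in place of $v_K$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Kernel & $v_K$ & $b_K$ & Efficiency over $\mathcal P$ & Gaussian efficiency\\
\midrule
Uniform & $1/2$ & $1/3$ & $0.19$ & $0.93$\\
Epanechnikov & $18/(25\sqrt5)$ & $1/5$ & $0.39$ & $1$\\
Triangular & $8/27$ & $1/6$ & $0.46$ & $0.99$\\
$\frac14|u|^{-1/2}$ (limit) & $1/8$ & $1/5$ & $1$ & $0$\\
\bottomrule
\end{tabular}
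\caption{\it Efficiencies for $S=1$ and $s=2$ at an interior point, as $n\to\infty$ and then $\alpha\to0$. Each kernel uses its own best bandwidth and its own smallest valid radius.}\label{tab}
\end{table}

Theorem~\ref{t:quant} also shows that, with these bounded kernels, the Bernstein radius $B+\sigma\|w\|_2\sqrt{2\log(2/\alpha)}$ is not safe over $\mathcal P$ for small $\alpha$. This is consistent with \cite{YKD}, where a higher moment is held fixed.

\subsection{Estimating a Mean}

Let $Y_i=\mu+\varepsilon_i$ with $\mu\in\mathbb R$ and i.i.d.\ errors from $\mathcal P$. A linear center has bounded bias only if its weights sum to one.

\begin{corollary}[Equal weights have efficiency $1/4$]\label{c:mean}
As $\alpha\to0$ and $n\to\infty$ in any manner,
\[
\inf_{\sum_iw_i=1}R_\alpha(w,0)\sim\frac1{2\sqrt{\alpha n}},\qquad
R_\alpha\big((\tfrac1n,\dots,\tfrac1n),0\big)\sim\frac1{\sqrt{\alpha n}} .
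\]
\end{corollary}

The observations are exchangeable, yet the best weights are unequal. Averaging over permutations need not help, because the worst-case quantile is not convex in $w$. Part of the gain can be certified at conventional levels.

\begin{proposition}[Explicit bounds]\label{p:explicit}
For all $w$, $P\in\mathcal P$ and $r>0$,
\begin{equation}\label{explicit}
\P(|U_w|>r)\le\frac{2\wk w^2}{r^2}+\frac{3\|w\|_2^4}{r^4}.
\end{equation}
For $\alpha\le1/4$, the safe radius of the sample mean is at least $\big(\frac n2\log\frac1{1-2\alpha}\big)^{-1/2}$.
\end{proposition}

Take $w_k\propto\max(k,n/25)^{-1/2}$ with sum one. Then $n\wk w^2\to1/3.24$ and $n\|w\|_2^2\to(1+\log25)/3.24$. For large $n$, \eqref{explicit} shows that the radius $4.25/\sqrt n$ is safe at $95\%$ and that $8.32/\sqrt n$ is safe at $99\%$. The sample mean needs at least $4.35/\sqrt n$ and $9.94/\sqrt n$.

\subsection{Scope of the Results}

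\emph{A common error law is essential.} If the laws may vary with $i$, each $w_i\varepsilon_i$ can be given jumps of the same size, and Chebyshev's bound is again nearly attained for every $w$. Random weights avoid this. Let $e_i$ be any independent centered variables with finite variance, and let $\pi_i$ be independent Pareto multipliers of index $2+\gamma$. Then $x^{2+\gamma}\sum_i\P(|\pi_ie_i|>x)$ is nondecreasing, so Theorem~\ref{t:gauss} applies to $\sum_i\pi_ie_i$ with $\tau^2$ equal to its variance.

\emph{The variance bound is known.} Without such a bound or a further restriction on the law, no bounded interval is uniformly valid \cite{BS}. The EBCI estimates the variance, so its assumptions and ours are not nested.

\emph{The constants are sharp only as $\alpha\to0$.} The value of $\gamma_\alpha$ in our proof is much too small for use at $95\%$, where \eqref{explicit} is the better bound. The ratio $\tau_N/(\sigma\|w\|_2)$ converges slowly, at rate $N^{-(1-2a)}$, although Theorem~\ref{t:reg}(i) and Theorem~\ref{t:opt} do not rely on that convergence.

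\section{Conclusions}

When errors are identically distributed and only their variance is bounded, the shape of the kernel affects both validity and length at first order. A singular kernel makes folded-normal calibration valid under arbitrary skewness. At high confidence it also gives the shortest linear interval. We have not determined the largest admissible $\gamma$ at a fixed level, nor the optimal constant in problems that require negative weights, such as local-linear estimation at a boundary.

\appendix
\section{Proofs of Results in Section~\ref{s:weights}}

The upper bounds rest on Lemma~\ref{l:main} of Appendix~\ref{s:lem}, where the function $L(\eta,z)$ is defined. We write
\[
\zeta=z_{1-\alpha},\qquad\eta_\alpha=\min\{1/2,\zeta^{-2/5}\},
\]
so that $L(\eta_\alpha,\zeta)\to1$ as $\alpha\to0$. Since the errors are identically distributed,
\begin{equation}\label{count}
\sum_i\P(|w_i\varepsilon_i|>x)=\E\,\#\{i:|w_i||\varepsilon_1|>x\}\le\wk w^2/x^2\qquad(x>0).
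\end{equation}

\noindent\textbf{Proof of Proposition~\ref{p:bounded}.}
Let $G(v)=\P(|Z+t+v|>\cv(t))=\bar\Phi(x_--v)+\bar\Phi(x_++v)$. Then $G(0)=\alpha$ and $G^{(4)}(0)=Q$. Hence there is $x>0$ such that
\[
\Psi(v):=\tfrac12\{G(v)+G(-v)\}-G(0)-\tfrac12G''(0)v^2\ge Qv^4/48\qquad(|v|\le Cx).
\]
For $\theta\in(0,1/2)$, let $P$ be the law of $\sqrt{1-\theta}\,Z+x\sqrt N(\Pi-\Pi')$. Here $\Pi$ and $\Pi'$ are Poisson with mean $\theta/(2x^2N)$, and all three variables are independent. This law has mean zero and variance one.

Put $u_i=\sqrt Nw_i$. Then $U_w$ is the sum of an $\mathcal N(0,1-\theta)$ variable and an independent compound Poisson variable. The latter has rate $\theta/x^2$ and jumps $\pm xu_i$, with uniform index and sign. Uniformly in $v$,
\[
\P\big(|\sqrt{1-\theta}\,Z+t+v|>\cv(t)\big)=G(v)-\tfrac\theta2G''(v)+O(\theta^2).
\]
Condition on zero, one, or more jumps, and use $N^{-1}\sum_iu_i^2=1\le N^{-1}\sum_iu_i^4$. This gives
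\[
\P\big(|U_w+t|>\cv(t)\big)=\alpha+\frac\theta{x^2N}\sum_i\Psi(xu_i)+O(\theta^2)\ge\alpha+\frac{\theta Qx^2}{48}-O(\theta^2).
\]
The implied constants do not depend on $N$ or $w$. A small fixed $\theta$ completes the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:gauss}.}
Define
\[
\gamma_\alpha=\min\Big\{\frac12,\ \eta_\alpha\zeta^2,\ \frac{2\alpha\zeta^2(1-e^{-\zeta^2/2})}{L(\eta_\alpha,\zeta)}\Big\}.
\]
This is positive and continuous, and \eqref{gam} follows from $\zeta^2\sim2\log(1/\alpha)$.

\emph{Step 1 (normalization).} By scaling, take $\tau=1$. If $H\equiv0$ the claim is trivial. Otherwise multiply $H$ by a constant at least one, so that the second inequality in \eqref{env} is an equality. Let $T(x)=\sum_i\P(|\xi_i|>x)$. Then $\sum_i\E\xi_i^2=\int_0^\infty2xT(x)\,dx\le1$. Put $z=\cv(B)-B$ and $y=\eta_\alpha z$. Since $\bar\Phi(z)+\bar\Phi(z+2B)=\alpha$, we have
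\begin{equation}\label{zrange}
\zeta\le z\le z_{1-\alpha/2}.
\end{equation}

\emph{Step 2 (the tail is small compared with the removed variance).} Let
\[
W(x)=2\int_x^\infty u^{-1-\gamma}H(u)\,du,\qquad W=W(y)\in[0,1],\qquad\lambda=\gamma W/2 .
\]
As $H$ is nondecreasing, $W(x)\ge2H(x)x^{-\gamma}/\gamma$. For $x\ge y$ this gives
\[
T(x)\le\gamma W(x)/(2x^2)\le\lambda x^{-2}.
\]
For $x\le y$ it gives
\[
T(x)\le x^{-2-\gamma}H(y)\le\lambda x^{-2}(y/x)^\gamma\le\lambda x^{-2}(y/x)^{1/2}.
\]
Moreover $\int_0^y2xT(x)\,dx\le1-W$ and $\lambda\le\gamma/2\le\eta_\alpha z^2/2$.

\emph{Step 3 (conclusion).} Apply Lemma~\ref{l:main} with $t=B$, and use $z\ge\zeta$. The probability in question is at most
\[
\alpha e^{-W\zeta^2/2}+\frac{\gamma W}{2\zeta^2}L(\eta_\alpha,\zeta)\le\alpha e^{-W\zeta^2/2}+\alpha W(1-e^{-\zeta^2/2}).
\]
By convexity, $e^{-W\zeta^2/2}\le1-W(1-e^{-\zeta^2/2})$. The right side is therefore at most $\alpha$.\hfill$\square$

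\medskip
\noindent\textbf{Proof of Corollary~\ref{c:power}.}
The number of $k\le N$ with $ck^{-a}|\varepsilon_1|>x$ is at most $\min\{N,(c|\varepsilon_1|/x)^{2+\gamma}\}$. So the variables $\xi_k=w_k\varepsilon_k$ satisfy the first part of \eqref{env} with the nondecreasing function
\[
H(x)=\E\min\{Nx^{2+\gamma},(c|\varepsilon_1|)^{2+\gamma}\}.
\]
For $q\ge0$ we have $\int_0^\infty2x\min\{N,(q/x)^{1/a}\}\,dx=\int_0^Nq^2u^{-2a}\,du$. By Fubini's theorem, $2\int_0^\infty x^{-1-\gamma}H(x)\,dx=\tau^2\E\varepsilon_1^2\le\tau^2$. Now apply Theorem~\ref{t:gauss}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:quant}.}
The case $w=0$ is trivial, so let $\|w\|_2=1$.

\emph{Step 1 (upper bound).} Put $\lambda=\wk w^2\le1$ and $z=(1+\delta)\max\{\sqrt{\lambda/\alpha},\zeta\}$. For small $\alpha$ we have $\lambda\le\eta_\alpha z^2/2$. By \eqref{count}, Lemma~\ref{l:main} applies with $W=0$. For $|b|\le B$ it gives
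\[
\P(|U_w+b|>B+z)\le2\bar\Phi((1+\delta)\zeta)+\alpha(1+\delta)^{-2}L(\eta_\alpha,\zeta).
\]
The first term is $o(\alpha)$. Hence the sum is below $\alpha$ for all $\alpha$ below a threshold that depends only on $\delta$.

\emph{Step 2 (lower bound).} The families of laws are closed under a change of sign, so we may take $b=B$. Suppose that the radius $B+x$ gives coverage $1-\alpha$. Gaussian errors show that $x\ge\zeta$. Put $\bar x=\wk{w^+}/\sqrt\alpha$ and suppose, for a contradiction, that $x<(1-\delta)\bar x$. In particular $\bar x>\zeta$.

For some $k$, there is a set $I$ of $k$ indices with $w_i\ge\wk{w^+}/\sqrt k$. Let $p=(1+\delta)\alpha/k$ and $\varepsilon_i=(J_i-p)/\sqrt{p(1-p)}$, with $J_i$ i.i.d.\ Bernoulli$(p)$. If $i\in I$, $J_i=1$ and $\alpha\le\delta/8$, then
\[
w_i\varepsilon_i\ge\bar x\sqrt{(1-p)/(1+\delta)}\ge(1-2\alpha)(1-\delta/2)\bar x\ge(1-3\delta/4)\bar x .
\]
Thus $U_w>x$ on each of the events
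\[
E_i=\Big\{J_i=1,\ \sum_{j\ne i}w_j\varepsilon_j\ge-\delta\bar x/4\Big\},\qquad i\in I.
\]
Independence and Chebyshev's inequality give $\P(E_i)\ge p\{1-16/(\delta\zeta)^2\}$. Also $\P(E_i\cap E_j)\le p^2$ for $i\ne j$. By Bonferroni's inequality,
\[
\P(U_w>x)\ge(1+\delta)\alpha\{1-16/(\delta\zeta)^2-\alpha\}.
\]
This exceeds $\alpha$ when $\alpha$ is small, which is a contradiction.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{c:all}.}
Normalize $\|w\|_2=1$. If $\lambda=\wk w^2\to0$, use \eqref{count} and Lemma~\ref{l:main} with $t=W=0$, $\eta=1/2$ and $z=z_{1-\alpha/2}$. The noncoverage probability is at most $\alpha+O(\lambda)$. Conversely, suppose that $\wk w\ge c>0$ along a subsequence. For a small fixed $\alpha$, Step 2 of the last proof with $\delta=1/2$ applies to $x=z_{1-\alpha/2}<c/(2\sqrt\alpha)$. It gives noncoverage at least $5\alpha/4$ along that subsequence.\hfill$\square$

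\section{Proofs of Results in Section~\ref{s:reg}}

\noindent\textbf{Proof of Theorem~\ref{t:reg}.}

\emph{Step 1 (coverage).} Linear programming duality applied to \eqref{lp} gives
\begin{equation}\label{dual}
D_N=\min_{\beta\in\mathbb R^S}\sum_{k\le N}k^{-a}\Big|1-\sum_{j=1}^S\beta_jX_{(k)}^j\Big| .
\end{equation}
The design points are almost surely distinct, and the polynomial has at most $S<N$ zeros. Hence $D_N>0$. The weights sum to one and annihilate $x,\dots,x^S$, so the conditional bias is at most $B_N$ in absolute value. Given the design, the relabeled errors are i.i.d.\ and their coefficients satisfy $|w_k|V^{1/2}(X_{(k)})\le(\sigma/D_N)k^{-a}$. Corollary~\ref{c:power} with $c=\sigma/D_N$ proves (i).

\emph{Step 2 (the design).} Let $\ell\in\{1,2\}$ be the length of $\mathcal X$ and let $h=N/(\ell nf_0)$. Let $I$ be a bounded interval, contained in $[0,\infty)$ in the boundary case. Chebyshev's inequality for binomial counts gives $N^{-1}\#\{i:X_i/h\in I\}\to|I|/\ell$ in probability. By monotonicity, the convergence is uniform over subintervals of a bounded set. Therefore
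\begin{equation}\label{ranks}
\max_{k\le2N}\big||X_{(k)}|/h-k/N\big|\xrightarrow{\P}0 .
\end{equation}
Consider the measure $\nu_n$ with mass $N^{a-1}k^{-a}$ at $X_{(k)}/h$ for $k\le N$. For $\theta>0$, the indices $k\le\theta N$ carry mass at most $\theta^{1-a}/(1-a)$. For the other indices, $(k/N)^{-a}=|X_{(k)}/h|^{-a}+o_\P(1)$ uniformly. It follows that $\int g\,d\nu_n\to\int g\,d\nu$ in probability for every continuous $g$, where $\nu(du)=\ell^{-1}|u|^{-a}du$ on $\mathcal X$.

\emph{Step 3 (length).} The convex functions $\beta\mapsto\int|1-\sum_j\beta_ju^j|\,d\nu_n$ converge pointwise in probability, and hence locally uniformly. Their limit is positive and coercive, so the minima converge. By \eqref{dual},
\[
N^{a-1}D_N\xrightarrow{\P}d:=\min_\beta\int\Big|1-\sum_{j=1}^S\beta_ju^j\Big|\,d\nu>0 .
\]
At a vertex of \eqref{lp}, at least $N-S$ of the constraints $|v_k|\le k^{-a}$ are active. Consequently
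\begin{equation}\label{limits}
\tau_N=\frac{\sigma\{1+o_\P(1)\}}{d\sqrt{(1-2a)N}},\qquad B_N=\frac{Mh^s\{1+o_\P(1)\}}{d\,(s+1-a)} .
\end{equation}
Multiplied by $n^{s/(2s+1)}$, both have positive limits, and hence so does $R_N$. Moreover $\|v\|_2^2=N^{1-2a}/(1-2a)+O(1)$ uniformly in the design. Thus $\theta_N:=\sigma\|w\|_2/\tau_N\to1$ uniformly, which proves (ii).

\emph{Step 4 (the ordinary FLCI).} Let $t=B_N/(\theta_N\tau_N)$ and $z=\cv(t)-t$. The ordinary radius $\theta_N\tau_N\cv(t)$ equals $\tau_N\operatorname{cv}_{1-\alpha'}(B_N/\tau_N)$, where
\[
\alpha'=\bar\Phi(\theta_Nz)+\bar\Phi(\theta_N(z+2t)).
\]
Since $\theta_N\to1$, we have $\alpha'\to\alpha$ uniformly in the design. By continuity, $\gamma\le\gamma_{\alpha'}$ for large $n$. Part (i) at level $\alpha'$ proves (iii).\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{t:opt}.}
We may assume $\delta<1$. Write $h=h_\alpha$, $\rho=\rho_{n,\alpha}$ and $N=\lceil2nf_0h\rceil$. By \eqref{hrho},
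\begin{equation}\label{balance}
\frac\sigma{\sqrt{\alpha N}}=\frac{4s}{2s+1}\,\rho\,\{1+o(1)\}.
\end{equation}

\emph{Step 1 (lower bound).} The functions $\pm m_0$, with $m_0(x)=M(h^s-|x|^s)_+$, satisfy Assumption~\ref{a2}, and $m_0(0)=\rho$. Since $m_0$ is nonnegative and nonincreasing in $|x|$, the rearrangement inequality gives, for every $w$,
\[
\sum_iw_im_0(X_i)\le\wk{w^+}\,\Gamma_n,\qquad\Gamma_n:=\sum_{k\le n}k^{-1/2}m_0(X_{(k)}).
\]
By \eqref{ranks} and \eqref{balance},
\[
\Gamma_n=\rho\sqrt N\Big\{\int_0^1u^{-1/2}(1-u^s)\,du+o_\P(1)\Big\}=\frac\sigma{\sqrt\alpha}\{1+o_\P(1)\}.
\]
Thus the event $\{(1-\delta)\Gamma_n\le(1-\delta/2)\sigma/\sqrt\alpha\}$, which does not involve $w$, has probability tending to one.

Take a safe linear interval and let $V\equiv\sigma^2$. Its biases at $\pm m_0$ are $w_0\pm(\sum_iw_im_0(X_i)-\rho)$. One of them, say $b$, satisfies $|b|\ge\rho-\wk{w^+}\Gamma_n$. On the event above, the lower bound of Theorem~\ref{t:quant} with $\delta/2$ yields
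\[
R\ge|b|+(1-\delta/2)\,\sigma\wk{w^+}/\sqrt\alpha\ge(1-\delta)\big(|b|+\wk{w^+}\Gamma_n\big)\ge(1-\delta)\rho .
\]

\emph{Step 2 (upper bound).} The measure $\nu$ is symmetric, so $\int|1-\beta u|\,d\nu\ge\int d\nu$. Hence $d=1/(1-a)$. By \eqref{zrange}, $R_N\le B_N+z_{1-\alpha/2}\tau_N$. With \eqref{limits} and \eqref{balance} this gives
\[
\frac{R_N}\rho\le\frac{1-a}{s+1-a}+(1-a)\,\frac{4s}{2s+1}\Big(\frac{\alpha z_{1-\alpha/2}^2}{1-2a}\Big)^{1/2}+o_\P(1).
\]
As $\alpha\to0$ we have $a\to1/2$, and by \eqref{gam},
\begin{equation}\label{match}
1-2a=\gamma_\alpha/(2+\gamma_\alpha)\sim\alpha z_{1-\alpha/2}^2 .
\end{equation}
The deterministic part of the bound therefore tends to $\frac1{2s+1}+\frac{2s}{2s+1}=1$.\hfill$\square$

\section{Proofs of Results in Section~\ref{s:disc}}

\noindent\textbf{Proof of Corollary~\ref{c:mean}.}
Equal weights have $\wk w=\|w\|_2=n^{-1/2}$, so the second claim follows from Theorem~\ref{t:quant}. That theorem and \eqref{sumone} give the lower bound in the first claim. For the upper bound, take $w_k\propto k^{-a}$ with $a=1/(2+\gamma_\alpha)$. Since $\sum_{k\le n}k^{-a}\ge(n^{1-a}-1)/(1-a)$, Corollary~\ref{c:power} gives
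\[
R_\alpha(w,0)\le\frac{(1-a)\,z_{1-\alpha/2}}{(1-n^{-1/2})\sqrt{(1-2a)n}} .
\]
Now apply \eqref{match}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition~\ref{p:explicit}.}
Let $G(x)=\min(1,x^4)$ and $g(x)=4x^3\mathbf 1\{|x|<1\}$. For all $x$ and $y$,
\[
G(x+y)\le G(x)+G(y)+yg(x)+xg(y)+6x^2y^2 .
\]
Indeed, the right side equals $(x+y)^4$ if $|x|,|y|<1$. It equals $1+y^2\{(y+2x)^2+2x^2\}$ if $|x|\ge1>|y|$, and symmetrically with $x$ and $y$ exchanged. It exceeds $2$ if $|x|,|y|\ge1$.

Apply this to the successive partial sums of $\xi_i=w_i\varepsilon_i/r$. The terms containing $g$ have mean zero, so
\[
\P(|U_w|>r)\le\E G\Big(\sum_i\xi_i\Big)\le\sum_i\E G(\xi_i)+6\sum_{i<j}\E\xi_i^2\,\E\xi_j^2 .
\]
The last term is at most $3\|w\|_2^4/r^4$. By \eqref{count},
\[
\sum_i\E G(\xi_i)=\int_0^14x^3\sum_i\P(|\xi_i|>x)\,dx\le2\wk w^2/r^2 .
\]
This proves \eqref{explicit}.

For the sample mean, take $\frac12\log\frac1{1-2\alpha}<\lambda\le\frac12$. Let $\varepsilon_i=\pm\sqrt{n/\lambda}$ with probability $\lambda/(2n)$ each, and $\varepsilon_i=0$ otherwise. The number of nonzero errors is odd with probability
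\[
\tfrac12\{1-(1-2\lambda/n)^n\}\ge\tfrac12(1-e^{-2\lambda})>\alpha .
\]
In that case the average error has absolute value at least $(\lambda n)^{-1/2}$. Let $\lambda$ decrease to its lower limit.\hfill$\square$

\section{Technical Lemmas}\label{s:lem}

\begin{lemma}[Bikelis \cite{B66}]\label{l:bik}
There is an absolute constant $A$ with the following property. If $\chi_1,\dots,\chi_n$ are independent and centered, with finite third moments and $\omega^2=\sum_i\E\chi_i^2>0$, then for all real $x$,
\[
\Big|\P\Big(\sum_i\chi_i>x\Big)-\bar\Phi(x/\omega)\Big|\le\frac{A\sum_i\E|\chi_i|^3}{(\omega+|x|)^3}.
\]
\end{lemma}

\begin{lemma}\label{l:main}
Let $\xi_1,\dots,\xi_n$ be independent and centered with $\sum_i\E\xi_i^2\le1$. Put $U=\sum_i\xi_i$ and $T(x)=\sum_i\P(|\xi_i|>x)$. Let $z>0$, $\eta\in(0,1/2]$, $y=\eta z$, $W\in[0,1]$ and $0\le\lambda\le\eta z^2/2$. Suppose that
\[
T(x)\le\lambda x^{-2}\max\{1,(y/x)^{1/2}\}\quad(x>0),\qquad\int_0^y2xT(x)\,dx\le1-W .
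\]
Then, for $|b|\le t$,
\[
\P(|U+b|>t+z)\le e^{-Wz^2/2}\{\bar\Phi(z)+\bar\Phi(z+2t)\}+\frac\lambda{z^2}L(\eta,z),
\]
where $L(\eta,z)=(1-\eta)^{-2}+768A\eta+2\eta^{-4}z^{-2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{l:main}.}
Let $\xi_i'$ be $\xi_i$ clipped to $[-y,y]$, and let $U'=\sum_i\xi_i'$ have mean $\mu$ and variance $\omega^2$.

\emph{Step 1 (large summands).} Suppose that $|U+b|>t+z$ and $U\ne U'$. Then $|U|>z$, and $|\xi_i|>y$ for some $i$. For this $i$, either $|\xi_i|>(1-\eta)z$ or $|U-\xi_i|>y$. By independence and Chebyshev's inequality,
\begin{align}
\P(|U+b|>t+z)-\P(|U'+b|>t+z)&\le T((1-\eta)z)+T(y)/y^2\notag\\
&\le\frac\lambda{z^2}\big\{(1-\eta)^{-2}+\eta^{-4}z^{-2}\big\}.\label{e1}
\end{align}

\emph{Step 2 (clipped summands).} The hypotheses give
\[
|\mu|\le\int_y^\infty T(x)\,dx\le\frac\lambda y\le\frac z2,\qquad\omega^2\le1-W,\qquad
\sum_i\E|\xi_i'|^3=\int_0^y3x^2T(x)\,dx\le6\lambda y .
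\]
If $\omega=0$, then $|U'+b|\le t+z/2$ and \eqref{e1} proves the lemma. Suppose that $\omega>0$. Centering multiplies third absolute moments by at most $8$. The two thresholds $\pm(t+z)-b-\mu$ for $U'-\mu$ have absolute value at least $z/2$. Lemma~\ref{l:bik}, applied to both tails, gives
\begin{equation}\label{e2}
\P(|U'+b|>t+z)\le q(b+\mu)+768A\eta\lambda/z^2,\qquad q(v):=\P(|\omega Z+v|>t+z).
\end{equation}

\emph{Step 3 (the Gaussian term).} The function $q$ is even and increases in $|v|$. Since $u^3\phi(u)\le1/2$ and $\omega\le1$, for $v\in[t,t+z/2]$ we have
\[
q'(v)\le\omega^{-1}\phi\big((t+z-v)/\omega\big)\le4/z^3 .
\]
Using $\eta\le1/2$, we obtain
\begin{equation}\label{e3}
q(b+\mu)\le q(t)+\frac{4\lambda}{\eta z^4}\le q(t)+\frac\lambda{z^2}\,\eta^{-4}z^{-2}.
\end{equation}
Finally, $e^{u^2/2}\bar\Phi(u)$ is decreasing and $\omega^{-2}-1\ge W$. Hence $\bar\Phi(x/\omega)\le e^{-Wz^2/2}\bar\Phi(x)$ for $x\ge z$, and so
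\[
q(t)=\bar\Phi(z/\omega)+\bar\Phi((z+2t)/\omega)\le e^{-Wz^2/2}\{\bar\Phi(z)+\bar\Phi(z+2t)\}.
\]
Combining this with \eqref{e1}--\eqref{e3} proves the lemma.\hfill$\square$

\end{document}
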